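# On the Relative Strength of Iterated Disjunctive Cuts: A Polynomial–Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalizations of split cuts are usually compared through their elementary closures. We compare them by the number of cuts of one family needed to derive a cut of another, and we prove a dichotomy. It holds for any two families of disjunctions that contain the splits, are closed under integral affine substitutions, and use a bounded number of linear forms and terms. Either the first family derives every cut of the second with polynomially many cuts on every rational polytope, or it needs $2^{\Omega(n)}$ cuts for the exact derivation of one such cut on a set with $n$ binary variables and one continuous variable. The lower bound persists under branching on variables. Which case occurs depends only on the integral polytopes whose relative interiors the two families can remove.

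In particular, for each fixed $t$, one $(t+1)$-branch split cut can replace exponentially many $t$-branch split cuts and $t$-row cuts. In contrast, cross cuts, crooked cross cuts and 2-row cuts (with rational multipliers and free integer variables) are polynomially equivalent on rational polytopes. We also count rounds: one sequence of multi-branch split closures dominates another on all polyhedra only if it has a subsequence that does so term by term.

## 1 Introduction

Many of the cutting planes used in mixed-integer programming are split cuts [CKS90]. The search for stronger cuts has led to $t$-branch split cuts [LR08], cross and crooked cross cuts [DDG12], lattice cuts [DGM20], and cuts from several rows [ALWW07]. Dash, Günlük and Molinaro [DGM12] compared the elementary closures of most of these families. They showed that 3-branch split cuts strictly dominate crooked cross cuts, that these strictly dominate cross cuts, and that 2-row cuts do not dominate cross cuts.

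An elementary closure describes one round of cuts. A family with a weaker closure may still reproduce the stronger cuts cheaply, because cuts can be derived from earlier cuts. With general integer variables this is sometimes impossible at any cost [CKS90, LR08, DG13, DGM20]. For mixed 0-1 sets, however, split cuts already derive every valid inequality [BCC93], so the issue is how many are needed. In this paper we determine when one family can replace another at polynomial cost.

**Counting cuts.** By a *family* we mean a collection of disjunctions that contains the splits and is closed under integral affine substitutions. It has *bounded dimension* if its members depend on a bounded number of integral linear forms. Section 2 gives formal definitions. Let $H(\mathcal F)$ be the set of integral polytopes whose relative interior is disjoint from some member of $\mathcal F$. Our main result is the following.

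**Theorem 1.1.** *Let $\mathcal F$ and $\mathcal G$ be families of bounded dimension, and suppose that the members of $\mathcal F$ have a bounded number of terms.*

*(a) If $H(\mathcal G)\subseteq H(\mathcal F)$, then $\mathcal F$ polynomially simulates $\mathcal G$ on rational polytopes.*

*(b) Otherwise, for infinitely many $n$, some polytope with $n$ binary variables and one continuous variable has a $\mathcal G$-cut for which every proof by $\mathcal F$-cuts and variable branching has size $2^{\Omega(n)}$. Apart from bounds, this polytope has $O(1)$ constraints, and its constraint matrix has integer entries of size $O(1)$.*

Thus there is no intermediate rate of growth. Moreover, whenever $\mathcal F$ cannot derive some $\mathcal G$-cut of a polytope at all, $\mathcal G$ is exponentially stronger on some mixed 0-1 sets.

Del Pia [Del12] characterized when lattice-free disjunctions derive an inequality in *finitely* many steps, following [DL11, BCM12, DW12]. The condition in Theorem 1.1 is a form of his criterion. Our contribution is the pair of bounds on its two sides. Part (a) rests on the following result.

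**Theorem 1.2.** *Fix $k$ and a family $\mathcal F$ whose members have a bounded number of terms. Consider a rational polytope with $k$ integer variables and any number of continuous variables. If a rational inequality has a finite $\mathcal F$-derivation, then it has one of polynomial length.*

The closest results are due to Bhardwaj and Narayanan and concern split cuts for *pure* integer sets. They obtain derivations of polynomial length in fixed dimension, a polynomial simulation of cross cuts [BN26a], and a polynomial bound on split rank [BN26b]. We use an idea from [BN26b] in Section 6.

**Multi-branch and multi-row cuts.** Dash [Das10] proved an exponential lower bound for split cut proofs on 0-1 sets. The next theorem separates each level of the branch and row hierarchies from the following one on mixed 0-1 sets.

**Theorem 1.3.** *Fix $t\ge1$. For every multiple $n$ of $2(t+1)$ there is a polytope with $n$ binary variables, one continuous variable $w$, and $t+2$ constraints besides bounds, with the following properties. The inequality $w\le0$ is a $(t+1)$-branch split cut and a $(t+1)$-row cut. Every proof of it by variable branching, $t$-dimensional lattice cuts and $t$-row cuts with bounds has size at least $2^{n/(t+1)}/n^{O(1)}$. For these polytopes the bound is tight up to the polynomial factor.*

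The $t$-dimensional lattice cuts include all $t$-branch split cuts and, for $t=2$, all crooked cross cuts. On the other hand, two of the separations in [DGM12] cost only a polynomial factor.

**Theorem 1.4.** *On rational polytopes, cross cuts, crooked cross cuts and 2-row cuts (with rational multipliers and free integer variables) polynomially simulate one another.*

Table 1 collects these comparisons. In every line, the closure of the cuts used fails to imply the cut to be derived.

| Cut to be derived | Cuts used | Closures separated in | Worst-case number of cuts |
|---|---|---|---|
| cross | split | [CKS90, DDG12] | exponential on mixed 0-1 sets |
| crooked cross | cross | [DGM12] | polynomial on polytopes |
| cross | 2-row | [DGM12] | polynomial on polytopes |
| 3-branch | crooked cross | [DGM12] | exponential on mixed 0-1 sets |
| $(t+1)$-branch | $t$-branch | [LR08, DG13] | exponential on mixed 0-1 sets |

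Table 1: Closures compared with numbers of cuts

Our lower bounds concern exact derivations and use a continuous variable. Corollary 6.3 shows that both restrictions are necessary. Our upper bounds control the number of cuts and the size of their coefficients. We make no claim about the time needed to find them.

**Counting rounds.** No $t$-branch split closure dominates two rounds of split cuts [DGM12, Theorem 1.3]. We determine all relations of this kind. For a sequence $a=(a_1,\dots,a_r)$ of positive integers, let $BC_a(P)$ be obtained from $P$ by taking the $a_1$-branch split closure, then the $a_2$-branch split closure, and so on. We say that $a$ *embeds* in $b$ if there are indices $i_1<\dots<i_r$ with $b_{i_j}\ge a_j$ for all $j$.

**Theorem 1.5.** *We have $BC_b(P)\subseteq BC_a(P)$ for every rational polyhedron $P$ and every choice of integer variables if and only if $a$ embeds in $b$.*

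For example, a round of split cuts followed by a round of cross cuts is incomparable with the same two rounds in the opposite order.

**Organization of the paper.** Section 2 contains definitions. Section 3 presents the Embedding Lemma, our main tool for the lower bounds in Sections 4 and 5. Sections 6 and 7 prove the polynomial bounds, and Section 8 treats rounds.

## 2 Preliminaries

For $P\subseteq\mathbb R^n\times\mathbb R^p$, let $P^I=P\cap(\mathbb Z^n\times\mathbb R^p)$. We write $x$ for the integer variables. An *integral map* is an affine map whose coefficients, including the constant terms, are integers.

### 2.1 Families of Disjunctive Cuts

A *disjunction* is a set $D$ with $\mathbb Z^n\subseteq D\subseteq\mathbb R^n$. It has $q$ *terms* if it is a union of $q$ polyhedra. A *cut from $D$* is a linear inequality valid for $\{(x,y)\in P:x\in D\}$.

A *family* $\mathcal F$ is a collection of disjunctions, in all dimensions, that contains $\mathbb R\setminus(0,1)$ and is closed under preimages by integral maps. It has *dimension at most $\kappa$* if each member is $\varphi^{-1}(D_0)$ for an integral map $\varphi$ and a member $D_0\subseteq\mathbb R^\kappa$. We use the following examples.

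- The $t$-branch split disjunctions $\mathcal B_t$ are the preimages of $(\mathbb R\setminus(0,1))^t$. The cases $t=1$ and $t=2$ give split and cross cuts.
- The crooked cross disjunctions are the preimages of
$$\{u\in\mathbb R^2:u_1\le0,\ u_2-u_1\notin(0,1)\}\cup\{u\in\mathbb R^2:u_1\ge1,\ u_2\notin(0,1)\}.$$
- The family $\mathcal L_t$ consists of the preimages of all disjunctions in $\mathbb R^t$. Its cuts are the *$t$-dimensional lattice cuts*. They are the inequalities valid for $\{(x,y)\in P:\varphi(x)\in\mathbb Z^t\}$ for some integral map $\varphi$.

**Derivations.** An *$\mathcal F$-derivation* of an inequality is a sequence of inequalities ending with it, in which each is an $\mathcal F$-cut for $P$ together with its predecessors. Its *length* is the number of cuts.

We say that $\mathcal F$ *polynomially simulates* a family $\mathcal G$ of dimension at most $\kappa$ if the following holds. Every rational cut for a rational polytope $P$ from $\varphi^{-1}(D_0)$, with $D_0\in\mathcal G$ in $\mathbb R^\kappa$, has an $\mathcal F$-derivation whose length and coefficient sizes are polynomial in the encoding length of $P$, $\varphi$ and the cut.

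We often use *substitution*. Suppose an affine map $(x,y)\mapsto(\varphi(x),\chi(x,y))$ with $\varphi$ integral sends $P$ into $P'$. Then every $\mathcal F$-derivation for $P'$ gives one for $P$.

**Branch-and-cut proofs.** For $P\subseteq[0,1]^n\times\mathbb R^p$, a *proof* of an inequality is a rooted tree whose nodes carry linear systems, with the system of $P$ at the root. An inner node either adds one cut to obtain its only child, or fixes a variable $x_i$ to 0 and to 1 to obtain two children. The inequality must be valid for the system at each leaf. The *size* is the number of cuts plus the number of leaves.

**Integral polytopes.** A disjunction *removes* an integral polytope $Q$ if it is disjoint from $\operatorname{relint}Q$. Thus $H(\mathcal F)$ consists of the nonempty integral polytopes removed by members of $\mathcal F$. A single point is never removed.

**Lemma 2.1.** *(a) If $\psi$ is integral and $\psi(Q)\in H(\mathcal F)$, then $Q\in H(\mathcal F)$.*

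*(b) Let $v^0,\dots,v^d$ be affinely independent vertices of an integral polytope $Q$ of dimension $d\ge1$. There is an integral map $\psi$ into $\mathbb R^d$, of size polynomial in that of these vertices, that is injective on $Q$ and has $\psi(v^0)=0$. It can be chosen so that, for every family, $Q\in H(\mathcal F)$ if and only if $\psi(Q)\in H(\mathcal F)$.*

*Proof.* Part (a) holds because $\psi(\operatorname{relint}Q)=\operatorname{relint}\psi(Q)$. For (b), the Hermite normal form gives a unimodular matrix $U$ of polynomial size with $U(v^i-v^0)\in\mathbb Z^d\times\{0\}$ for all $i$. Let $\psi(x)$ consist of the first $d$ coordinates of $U(x-v^0)$. The integral map $q\mapsto v^0+U^{-1}(q,0)$ sends $\psi(Q)$ back onto $Q$, so (a) applies in both directions. □

Define
$$\Delta_k=\Big\{u\in\mathbb R^k:u\ge0,\ \sum_iu_i\le k\Big\},\qquad \Delta_k^\circ=\Big\{u\in\mathbb R^k:u_i\ge\tfrac1{2k}\ \forall i,\ \sum_iu_i\le k-\tfrac12\Big\}.$$
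The simplex $\Delta_k$ also underlies the examples in [DG13, DGM20].

**Lemma 2.2.** *The disjunction $(\mathbb R\setminus(0,1))^k$ removes $\Delta_k$. If $t<k$, every integral map $\psi:\mathbb R^k\to\mathbb R^t$ takes an integer value on $\Delta_k^\circ$. Hence $\Delta_k\notin H(\mathcal L_t)$.*

*Proof.* An interior point of $\Delta_k$ has positive coordinates with sum less than $k$, so one of them lies in $(0,1)$. For the second claim, take $d\ne0$ in the kernel of the linear part of $\psi$. Scale it so that $\|d\|_1=1/2$ and $d_i\ge1/(2k)$ for some $i$. Then $\mathbf 1-e_i+d\in\Delta_k^\circ$, and its image is the integer point $\psi(\mathbf 1-e_i)$. □

### 2.2 Cuts from Relaxations

Write a system with slack variables as $Ax+Gy+s=b$, $s\ge0$. A *$k$-row relaxation* is the set
$$\{(x,y,s):M(Ax+Gy+s)=Mb,\ s\ge0,\ x\in\mathbb Z^n\},$$
where $M$ has $k$ rows. Sign constraints on $y$ may also be kept. A *$k$-row cut* is obtained from an inequality valid for this set by substituting $s=b-Ax-Gy$. As in [DGM12], the integer variables are free. For a *$k$-row cut with bounds*, the relaxation also keeps $x\in\{0,1\}^n$ and all branching decisions. In statements about simulation, $M$ is rational and counts toward the encoding length.

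The next lemma adapts arguments from [DDG12].

**Lemma 2.3.** *Let $P$ be a nonempty rational polytope.*

*(a) A $k$-row cut with rational $M$ is a $k$-dimensional lattice cut, for a map $\varphi$ of polynomial size.*

*(b) A rational cut from a disjunction $\bigcup_{i=0}^k\{x:a_i(x)\le0\}$, with rational affine functions $a_i$, is a $k$-row cut with rational $M$.*

*Proof.* (a) Choose a unimodular $U$ of polynomial size such that $MAx$ depends only on the first $\min(k,n)$ coordinates of $Ux$. Call these coordinates $\varphi(x)$. If $\varphi(x)$ is integral, then $x$ is a convex combination of integer points $x'$ with $\varphi(x')=\varphi(x)$. For $(x,y)\in P$ with slack vector $s$, all the points $(x',y,s)$ lie in the relaxation.

(b) Let the cut be $c\le0$. There are rational $\lambda_i\ge0$ with $c\le\lambda_ia_i$ on $P$. This follows from LP duality if term $i$ meets $P$, and from compactness otherwise. By Farkas' lemma,
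$$\lambda_ia_i-c=\mu^i(b-Ax-Gy)+\nu_i$$
for rational $\mu^i\ge0$ and $\nu_i\ge0$. Let $M$ have rows $\mu^i-\mu^0$ for $1\le i\le k$. On the relaxation, $g=\lambda_ia_i(x)-\mu^is-\nu_i$ does not depend on $i$. Hence $g\le\min_i\lambda_ia_i(x)\le0$ there. Substituting for $s$ turns $g$ into $c$. □

### 2.3 Known Results

We use standard bounds on encoding lengths [Sch86], Helly's theorem, and the following results.

**Theorem 2.4** ([Doi73]). *If finitely many convex sets in $\mathbb R^k$ have no common integer point, then some $2^k$ or fewer of them have none.*

**Theorem 2.5** ([Hås88]). *Let $\|\cdot\|$ be the norm of an inner product on $\mathbb R^k$, with dual norm $\|\cdot\|_*$. For every $\bar x\in\mathbb R^k$ there is a nonzero $\pi\in\mathbb Z^k$ with*
$$\operatorname{dist}(\pi\bar x,\mathbb Z)\ge\frac{\|\pi\|_*}{6k^2+1}\min_{z\in\mathbb Z^k}\|z-\bar x\|.$$

**Theorem 2.6** ([Rab89]; see also [NZ11]). *An integral polygon with no interior integer point has lattice width one or is unimodularly equivalent to $\Delta_2$.*

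**Lemma 2.7** (Height Lemma, [DGM12]). *Let $w$ be a coordinate of $\mathbb R^d$, and let $s^1,\dots,s^d$ be affinely independent points with $w=0$. Let $U$ be a bounded set of points with $w\ge\varepsilon>0$. Then $\bigcap_{q\in U}\operatorname{conv}(s^1,\dots,s^d,q)$ contains a point with $w>0$.*

## 3 Embedding Lemma

Let $Q\subseteq[-R,R]^k$ be a full-dimensional integral polytope containing the origin, where $R$ is a positive integer. Divide $n=2mk$ binary variables into blocks $B_1,\dots,B_k$ of size $2m$, and put
$$u_j(x)=\sum_{i\in B_j}x_i-m,\qquad Z=\{z\in\{0,1\}^n:u(z)=0\}.$$

We would like to place a copy of $Q$ in the cube and pull disjunctions back to it. An integral copy need not exist, since the cube has no three collinear integer points. We show that for each disjunction of bounded dimension there is a fractional copy on which its linear forms are nevertheless integral. The size of their coefficients plays no role.

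Let $z\in Z$ and $T\subseteq\{1,\dots,n\}$. The pair $(z,T)$ is *$C$-balanced* if $z$ has at least $C$ zeros and at least $C$ ones in each $T\cap B_j$. An *embedding at $(z,T)$* is an affine map $\sigma:\mathbb R^k\to\mathbb R^n$ such that, for all $q\in Q$,
$$u(\sigma(q))=q,\qquad \sigma(q)\in[0,1]^n,\qquad \|\sigma(q)-z\|_\infty<1,\qquad \sigma(q)_i=z_i\ \text{ for } i\notin T.$$

We first need a consequence of the standard centerpoint argument (see, for example, [BO17]).

**Lemma 3.1.** *For every nonempty finite list $(a_i)_{i\in I}$ in $\mathbb Z^\kappa$ there are weights $0\le d_i\le2^\kappa/|I|$ with $\sum_id_i=1$ and $\sum_id_ia_i\in\mathbb Z^\kappa$.*

*Proof.* Consider the convex hulls of the sublists that omit fewer than $|I|/2^\kappa$ entries. Any $2^\kappa$ of them share an entry. By Theorem 2.4, all of them share an integer point $b$.

Let $K$ be the polytope of all points $\sum_id_ia_i$ with $0\le d_i\le2^\kappa/|I|$ and $\sum_id_i=1$. If $b\notin K$, some linear function $c$ satisfies $c(b)>\max_Kc$. By the choice of $b$, at least $|I|/2^\kappa$ entries have $c(a_i)\ge c(b)$. Their average belongs to $K$, which is a contradiction. □

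**Lemma 3.2** (Embedding Lemma). *Let $(z,T)$ be $C$-balanced with $C\ge(2R+1)2^\kappa$. For every integral map $\varphi:\mathbb R^n\to\mathbb R^\kappa$ there is an embedding $\sigma$ at $(z,T)$ such that $\varphi\circ\sigma$ is integral.*

*Proof.* Let $A$ be the linear part of $\varphi$. Apply Lemma 3.1 to the columns of $A$ indexed by the zeros of $z$ in $T\cap B_j$, and again to those indexed by the ones. This gives vectors $d^{j,0},d^{j,1}\in\mathbb R^n$ supported on these two sets. Each has entries in $[0,1/(2R+1)]$ that sum to 1, and each has an integer image under $A$. Define
$$\sigma(q)=z+\sum_{j=1}^k\big((R+q_j)\,d^{j,0}-R\,d^{j,1}\big).$$
Then $u(\sigma(q))=q$, and $\varphi\circ\sigma$ is integral. For $q\in Q$, zeros of $z$ can only increase and ones can only decrease, in both cases by at most $2R/(2R+1)$. □

## 4 Exponential Lower Bounds

In this section we prove Theorem 1.1(b). Keep the notation of Section 3, and let $h_1\ge0,\dots,h_r\ge0$ be integral facet inequalities describing $Q$. We work with
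$$P(Q,n)=\{(x,w)\in[0,1]^n\times\mathbb R:\ w\ge0,\ \ w\le h_i(u(x))\ \text{ for } i=1,\dots,r\}.$$
Call an inequality *upper* if, after positive scaling, it reads $w\le f(x)$.

The next lemma finds a critical step in any small proof. It assumes only that each cut is valid for the mixed-integer points of its node.

**Lemma 4.1.** *Let $C\ge R$ be an integer. Consider a proof of $w\le0$ for $P(Q,n)$ of size less than $2^{n/k}/n^{C+1}$, and regard $w\le0$ as one more cut added at each leaf. Then there are a $C$-balanced pair $(z,T)$ and a node that adds a cut $w\le f(x)$, such that the variables in $T$ are free at this node, $z$ satisfies its branching decisions, and:*

*(i) $f$ vanishes at every point that agrees with $z$ outside $T$;*

*(ii) for every embedding $\sigma$ at $(z,T)$ and every $q\in\operatorname{int}Q$, some point $(\sigma(q),\varepsilon)$ with $\varepsilon>0$ satisfies the system of the node before the cut is added.*

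*Proof.* The proof has three steps.

**Step 1: choosing $z$.** Consider an upper cut $w\le f(x)$, and let $c_i$ be the coefficient of $x_i$ in $f$. Let $\Gamma$ be the face of the cube given by the branching decisions at its node, and put
$$S=\{x\in\Gamma\cap\{0,1\}^n:u(x)\in Q\}.$$
The points of $S\times\{0\}$ are feasible at this node, so $f\ge0$ on $S$. The points of $Z_f=\{z\in Z\cap\Gamma:f(z)=0\}$ therefore minimize $f$ over $Z\cap\Gamma$.

Suppose $Z_f\neq\emptyset$. In each block, a minimizer places a prescribed number of ones on the free variables with the smallest coefficients. Hence there is $\theta\in\mathbb R^k$, depending only on the cut, such that for all $z\in Z_f$ and all free $i\in B_j$,
$$c_i<\theta_j\ \Rightarrow\ z_i=1,\qquad c_i>\theta_j\ \Rightarrow\ z_i=0.\tag{1}$$
Let $T_j=\{i\in B_j\text{ free}:c_i=\theta_j\}$. The points of $Z_f$ agree on $B_j\setminus T_j$. So they all have the same number of ones in $T_j$, and the same number of zeros. Call the cut *narrow* if one of these numbers is less than $C$ for some $j$.

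For a narrow cut, the points of $Z_f$ have at most $(2m)^C$ different restrictions to that block. Thus
$$\frac{|Z_f|}{|Z|}\le\frac{(2m)^C}{\binom{2m}{m}}\le\frac{n^{C+1}}{2^{n/k}}.$$
By the bound on the size of the proof, some $z\in Z$ lies in $Z_f$ for no narrow cut.

**Step 2: choosing the node.** Follow the path from the root to the leaf whose branching decisions agree with $z$. Let $w\le f(x)$ be a cut on this path with $f(z)=0$, and put $T=\bigcup_jT_j$. The cut is not narrow, so $(z,T)$ is $C$-balanced. For $x\in\Gamma$, (1) gives
$$f(x)=\theta u(x)+\sum_j\sum_{i\in B_j\text{ free}}(c_i-\theta_j)(x_i-z_i)\ \ge\ \theta u(x),\tag{2}$$
with equality if $x$ agrees with $z$ outside $T$.

Since $C\ge R$, every integer point of $Q$ equals $u(x)$ for some $x\in S$ that agrees with $z$ outside $T$. Hence $\theta q\ge0$ on $Q$. If $\theta\ne0$, then $\theta q>0$ on $\operatorname{int}Q$, and (2) gives
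$$f(x)>0\quad\text{for all }x\in\Gamma\text{ with }u(x)\in\operatorname{int}Q.\tag{3}$$
The original upper inequalities also satisfy (3).

The last cut on the path is $w\le0$. It has $f(z)=0$, and it has $\theta=0$ because its sets $T_j$ are nonempty. Choose the first upper cut on the path with $f(z)=0$ and $\theta=0$, together with its node and its set $T$. Then (i) holds.

**Step 3: proving (ii).** Let $\Gamma$ and $S$ now refer to the chosen node. For each integer point $v\in Q$, the polytope $\Gamma_v=\{x\in\Gamma:u(x)=v\}$ is integral, since it only prescribes integer sums on disjoint blocks. So $\sigma(v)\in\Gamma_v\subseteq\operatorname{conv}S$. As $Q$ is integral, $\sigma(Q)\subseteq\operatorname{conv}S$. Therefore $(\sigma(q),0)$ satisfies the system of the node.

It remains to show that $g(\sigma(q))>0$ for each upper inequality $w\le g(x)$ of that system. If $g(z)=0$, then $g$ satisfies (3) by the choice of the node, and we are done.

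Suppose $g(z)>0$. Since $\|\sigma(0)-z\|_\infty<1$, the point $\sigma(0)+\eta(\sigma(0)-z)$ lies in $\Gamma_0$ for small $\eta>0$. As $g\ge0$ on $\Gamma_0$, we obtain $g(\sigma(0))>0$. The affine function $g\circ\sigma$ is thus nonnegative on $Q$ and not identically zero. It is therefore positive on $\operatorname{int}Q$. □

**Lemma 4.2.** *Let $\mathcal F$ have dimension at most $\kappa$, let $Q\notin H(\mathcal F)$, and let $C=(2R+1)2^\kappa$. Then the cut in Lemma 4.1 is not an $\mathcal F$-cut at its node.*

*Proof.* Suppose it is a cut from $\varphi^{-1}(D_0)$, where $D_0\in\mathcal F$ lies in $\mathbb R^\kappa$. Take $\sigma$ from the Embedding Lemma. The disjunction $(\varphi\circ\sigma)^{-1}(D_0)$ belongs to $\mathcal F$, so it contains a point $q\in\operatorname{int}Q$. Then $\sigma(q)\in\varphi^{-1}(D_0)$. By (ii), the cut must hold at $(\sigma(q),\varepsilon)$ for some $\varepsilon>0$. By (i), it does not. □

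The inequality $w\le0$ at a leaf is a cut from the trivial disjunction $\mathbb R^n$, which belongs to every family. So Lemma 4.2 covers the leaves too.

**Theorem 1.1(b) (restated).** *If $\mathcal F$ has bounded dimension and $H(\mathcal G)\not\subseteq H(\mathcal F)$, then there is a polytope $Q$ such that $w\le0$ is a $\mathcal G$-cut for $P(Q,n)$ and every proof of it with $\mathcal F$-cuts has size $2^{\Omega(n)}$.*

*Proof.* Take $Q\in H(\mathcal G)\setminus H(\mathcal F)$. By Lemma 2.1(b), we may assume that $Q$ is full-dimensional and contains the origin. Let $D\in\mathcal G$ remove $Q$. Points of $P(Q,n)$ with $w>0$ have $u(x)\in\operatorname{int}Q$, so $w\le0$ is a cut from $u^{-1}(D)$. By Lemmas 4.1 and 4.2, a proof with $\mathcal F$-cuts has size at least $2^{n/k}/n^{C+1}$. Neither $Q$ nor $C$ depends on $n$. □

## 5 $(t+1)$-branch Split Cuts Versus $t$-branch and $t$-row Cuts

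To prove Theorem 1.3, take $k=R=t+1$, $Q=\Delta_k$ and $C=(2t+3)2^t$. Note that $C\ge(t+2)^2$. The polytope $P(\Delta_k,n)$ is given by $x\in[0,1]^n$, $w\ge0$ and
$$w\le u_j(x)\quad(j=1,\dots,k),\qquad w\le k-\sum_{j=1}^ku_j(x).\tag{4}$$
Row cuts with bounds need not be lattice cuts, so they require a separate argument.

**Lemma 5.1.** *For this polytope, the cut in Lemma 4.1 is not a $t$-row cut with bounds at its node, even with real multipliers.*

*Proof.* Let $p^0=\mathbf 1$ and $p^a=\mathbf 1-e_a$ for $1\le a\le k$. These $t+2$ points lie in the relative interiors of different facets of $\Delta_k$. The midpoint of any two is therefore interior.

Obtain $z^a$ from $z$ by flipping $k$ ones and $k+p^a_j$ zeros in each $T\cap B_j$. Since $C\ge(k+1)^2$, we can use disjoint sets of variables for different $a$. Then $u(z^a)=p^a$. So $(z^a,0)$ is feasible at the node, and the cut is tight there by (i).

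We claim that no upper inequality of the node is tight at two of these points. Let $\bar x=(z^a+z^b)/2$ with $a\neq b$, and let $J_j=\{i\in B_j:\bar x_i=1/2\}$. Then $|J_j|\ge4k$, and $\bar x$ agrees with $z$ outside these sets. For $q\in\Delta_k$ we have $|q_j-u_j(\bar x)|\le k$. Hence
$$\sigma(q)=\bar x+\sum_j\frac{q_j-u_j(\bar x)}{|J_j|}\,\mathbf 1_{J_j}$$
is an embedding at $(z,T)$. It sends the interior point $u(\bar x)$ to $\bar x$. By (ii), no upper inequality is tight at $(\bar x,0)$, which proves the claim.

Now suppose that $g(x,w,s)\ge0$ is valid for a $t$-row relaxation with bounds, and that $g$ becomes $f(x)-w$ when the slacks are eliminated. Scale all upper inequalities so that $w$ has coefficient 1. Let $d$ be the direction in $(x,w,s)$-space that fixes $x$, raises $w$ by 1 and preserves all equations of the node. It lowers $g$ by 1, lowers the slack of each upper inequality by 1, and lowers no other slack.

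Let $v^a$ be the incidence vector, in the slack coordinates, of the upper inequalities tight at $(z^a,0)$. These $t+2$ vectors have disjoint supports. Preserving $g$ and the $t$ aggregated equations imposes $t+1$ homogeneous linear conditions on a direction. So there is $\alpha\ne0$ such that $\sum_a\alpha_av^a$ meets these conditions. Scale $\alpha$ so that $\alpha_b=1$ for some $b$.

Starting from $(z^b,0)$ and its slack vector, take a small step in the direction $d+\sum_a\alpha_av^a$. The slacks of the tight upper inequalities stay at zero, and no other zero slack decreases. The vector $x$ is unchanged, $w$ increases, and the aggregated equations still hold. The new point lies in the relaxation and has $g<0$, a contradiction. □

**Theorem 1.3 (restated).** *For $P(\Delta_{t+1},n)$, the inequality $w\le0$ is a $(t+1)$-branch split cut and a $(t+1)$-row cut. Its smallest proof with $t$-dimensional lattice cuts and $t$-row cuts with bounds has size between $2^{n/(t+1)}/n^{C+1}$ and $2\cdot2^{n/(t+1)}$, where $C=(2t+3)2^t$.*

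*Proof.* The first claim follows from Lemma 2.2, and from Lemma 2.3(b) applied to the $t+2$ right-hand sides in (4). The lower bound follows from Lemmas 2.2, 4.1, 4.2 and 5.1.

For the upper bound, branch on all variables of $B_1$. In each of the $2^{n/(t+1)}$ resulting nodes, $u_1$ is a fixed integer. One $t$-branch split cut on $u_2,\dots,u_k$ then gives $w\le0$. □

## 6 Polynomial Derivations

In this section we prove Theorems 1.2 and 1.1(a). Fix $k$ and a family $\mathcal F$ whose members have at most $\kappa$ terms. Let $P\subseteq\mathbb R^k\times\mathbb R^p$ be a nonempty rational polytope, and let $c$ be a rational affine function with $c\le0$ on $P^I$. Let $L$ bound their encoding length. Call a rational number or affine function *short* if its encoding length is bounded by a polynomial in $L$ that depends only on $k$.

Put $W=\{(x,c(x,y)):(x,y)\in P\}$, and call its last coordinate $w$. By substitution, it suffices to derive $w\le0$ for $W$. Let $X$ be the projection of $W$ onto $x$, and define
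$$\omega(x)=\max\{w:(x,w)\in W\},\qquad \Lambda=X\cap\mathbb Z^k,$$
$$V=\{x\in X:\omega(x)>0\},\qquad Q=\operatorname{conv}\{z\in\Lambda:\omega(z)=0\}.$$
The vertices of $W$ and $X$ are short. Hence both polytopes are described by short inequalities, although there may be many of them. In particular, $z$ and $\omega(z)$ are short for all $z\in\Lambda$.

### 6.1 Approximate Derivations by Split Cuts

The idea of applying Theorem 2.5 in a norm that measures relative changes of slacks is due to Bhardwaj and Narayanan [BN26b]. They combine it with a logarithmic barrier to bound the number of rounds. We combine it with an explicit grid of inequalities to bound the number of cuts.

Fix $\delta>0$ with $\delta\sqrt{2^k+1}<1/(6k^2+1)$.

**Lemma 6.1.** *Let $\ell_1,\dots,\ell_m$, with $m\le2^k$, be affine functions such that $\min_i\ell_i\le0$ on $\mathbb Z^k$. Let $K\subseteq\mathbb R^k$ be bounded, and suppose that $0<\ell_i(x')\le(1+\delta)\ell_i(x)$ for all $i$ and all $x,x'\in K$. Then $K$ is disjoint from some split disjunction.*

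*Proof.* We may assume that there is a point $\bar x\in K$. Choose $\tau>0$ with $\tau\|x-\bar x\|_2^2\le\delta^2$ on $K$, and define
$$\|d\|^2=\tau\|d\|_2^2+\sum_{i=1}^m\Big(\frac{\ell_i(\bar x+d)-\ell_i(\bar x)}{\ell_i(\bar x)}\Big)^2.$$
In this norm, integer points are at distance at least 1 from $\bar x$, while points of $K$ are at distance at most $\delta\sqrt{m+1}$. The vector $\pi$ of Theorem 2.5 therefore satisfies $|\pi x-\pi\bar x|<\operatorname{dist}(\pi\bar x,\mathbb Z)$ for all $x\in K$. □

**Lemma 6.2.** *Let $f$ be a short affine function with $\omega\le f$ on $\Lambda$, and let $\varepsilon>0$ be short. Then $w\le f(x)+\varepsilon$ has a derivation consisting of polynomially many short split cuts.*

*Proof.* It suffices to derive $w\le f(x)+2\varepsilon$. Choose a short $U\ge0$ with $w-f(x)\le U$ on $W$, and consider the following functions:

- $g-f$, for each upper inequality $w\le g(x)$ in the description of $W$;
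- $U(a+1)$, for each inequality $a(x)\ge0$ in a short integral description of $X$.

Each of them bounds $w-f(x)$ from above on $W$. At a point of $\Lambda$, one of the first kind is nonpositive. At any other integer point, one of the second kind is nonpositive. By Theorem 2.4 we can select $\ell_1,\dots,\ell_m$ among them, with $1\le m\le2^k$, such that $\min_i\ell_i\le0$ on $\mathbb Z^k$.

Put
$$v=w-f(x)-\varepsilon,\qquad s_0=\varepsilon,\qquad s_i=\ell_i(x)-v\quad(1\le i\le m).$$
Then $s_i\ge\varepsilon$ on $W$ for all $i$. Choose a positive integer $r$ and a rational $\lambda>1$, both depending only on $k$, such that
$$\gamma=\frac{\lambda^{r+1}-1}{1-\lambda^{-r}}\quad\text{satisfies}\quad\gamma^3\le1+\delta.$$
This is possible because $\gamma\to1+1/r$ as $\lambda\to1$. Note that $\gamma\ge\lambda^{r+1}$. For $j=(j_0,\dots,j_m)\in\mathbb Z^{m+1}$, let $I(j)$ be the inequality
$$v\le\sum_{i=0}^m\lambda^{j_i}s_i.$$
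The *successors* of $j$ are the vectors $j+(r+1)e_a-re_b$ with $a\ne b$.

We claim that $I(j)$ is a split cut for $W$ together with the inequalities of the successors of $j$. Take a point of $W$ that satisfies those inequalities and violates $I(j)$. Write $y_i=\lambda^{j_i}s_i>0$ and $Y=\sum_iy_i$. For all $a\ne b$,
$$Y<v\le Y+(\lambda^{r+1}-1)y_a-(1-\lambda^{-r})y_b.$$
It follows that $y_b<\gamma y_a$ and $Y<v\le\gamma Y$. The number $y_0=\lambda^{j_0}\varepsilon$ does not depend on the point, and we get
$$y_0/\gamma\le y_i\le\gamma y_0,\qquad (m+1)y_0/\gamma\le v\le\gamma^2(m+1)y_0.$$
Hence $\ell_i(x)=s_i+v$ lies in $[\beta_i/\gamma,\gamma^2\beta_i]$, where $\beta_i=(\lambda^{-j_i}+m+1)y_0>0$ is a constant. By Lemma 6.1, a single split disjunction excludes all such points. This proves the claim.

Choose a positive integer $J$, polynomial in $L$, such that $\lambda^J\varepsilon\ge U$ and $\lambda^{-J}\sum_is_i\le\varepsilon$ on $W$. If $\max_ij_i\ge J$, then $I(j)$ is already valid for $W$. Let
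$$\mathcal J=\Big\{j\in\mathbb Z^{m+1}:\max_ij_i<J,\ \sum_ij_i\ge-(m+1)J\Big\}.$$
Vectors in $\mathcal J$ have all entries at least $-(2m+1)J$, so $|\mathcal J|\le((2m+2)J)^{m+1}$.

A successor of $j\in\mathcal J$ either has an entry at least $J$, or belongs to $\mathcal J$ and has a larger coordinate sum. We can therefore derive all $I(j)$ with $j\in\mathcal J$ in order of decreasing coordinate sum. They are all short. Finally, $I(-J,\dots,-J)$ implies $v\le\varepsilon$ on $W$. □

The following consequence shows the limits of Theorem 1.1(b). Its second statement was proved for $k=2$ in [BN26a].

**Corollary 6.3.** *Fix $k$. Let $c\le0$ be a rational $k$-dimensional lattice cut for a rational polytope, with map $\varphi$, and let $\varepsilon>0$ be rational. Then $c\le\varepsilon$ has a split derivation of length polynomial in the encoding length of these data. If all variables are integer, so does $c\le0$.*

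*Proof.* Introduce $u=\varphi(x)$ and treat only $u$ as integer. Apply Lemma 6.2 with $f=0$, counting $\varepsilon$ in $L$, and substitute back. In the pure integer case, scale $c$ to be integral, derive $c\le1/2$, and use the split $c\le0$ or $c\ge1$. □

### 6.2 Exact Derivations

We now remove the error $\varepsilon$ by induction over the faces of $Q$. Induction over faces is also the method of [DW12, Del12].

**Theorem 1.2 (restated).** *In the setting above, the following are equivalent.*

1. *The inequality $c\le0$ has a finite $\mathcal F$-derivation.*
2. *Every face of $Q$ that meets $V$ belongs to $H(\mathcal F)$.*
3. *The inequality $c\le0$ has an $\mathcal F$-derivation consisting of polynomially many short cuts.*

*Proof.* Clearly 3 implies 1.

**1 implies 2.** Let $Q'$ be a face of $Q$ that meets $V$. Let $\Phi$ be the convex hull of the points of $P^I$ with $c=0$ and $x\in Q'$. It projects onto $Q'$, and it is contained in every polytope of a derivation. Taking convex combinations with points of $\Phi$ shows the following.

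(∗) If a convex set containing $\Phi$ has a point with $c>0$ above some point of $Q'$, then it has one above every point of $\operatorname{relint}Q'$.

The polytope $P$ has such a point. If $Q'\notin H(\mathcal F)$, every disjunction in $\mathcal F$ meets $\operatorname{relint}Q'$. By (∗), a point with $c>0$ above $Q'$ then survives each cut, so no finite derivation exists.

**2 implies 3.** For an affine function $f$, put $Q_f=\operatorname{conv}\{z\in\Lambda:\omega(z)=f(z)\}$. Call $f$ *admissible* if $\omega\le f$ on $\Lambda$ and $Q_f$ is a face of $Q$, possibly empty, on which $f$ vanishes. The function $f=0$ is admissible.

Suppose $f$ is short and admissible, and $g$ is a short affine function that is nonnegative on $Q_f$. The positive values of $f-\omega$ on $\Lambda$ are at least $2^{-\mathrm{poly}(L)}$, and $|g|\le2^{\mathrm{poly}(L)}$ on $\Lambda$. Hence there is a short $\eta>0$ such that
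$$f+\eta g\text{ is admissible}\quad\text{and}\quad Q_{f+\eta g}=Q_f\cap\{g=0\}.\tag{5}$$
We derive $w\le f(x)$ for short admissible $f$ by induction on $\dim Q_f$.

**Case 1: $Q_f=\emptyset$.** Then $\omega\le f-\varepsilon$ on $\Lambda$ for a short $\varepsilon>0$. Apply Lemma 6.2 to $f-\varepsilon$.

**Case 2: $Q_f\ne\emptyset$ and $Q_f\cap V=\emptyset$.** By concavity $\omega\ge0$ on $Q$, so $\omega=0$ on $Q_f$. Take $\bar x\in\operatorname{relint}Q_f$. Some upper inequality $w\le\ell(x)$ in the description of $W$ has $\ell(\bar x)=0$. Since $\ell\ge0$ on $Q_f$, it vanishes on all of $Q_f$.

Let $g$ be a short integral positive multiple of $\ell-f$. It vanishes on $Q_f$, so (5) applies to $-g$. Lemma 6.2 then derives
$$w\le f(x)-\eta g(x)+\eta.$$
Where $g\ge1$, this implies $w\le f(x)$. Where $g\le0$, we have $w\le\ell(x)\le f(x)$. So $w\le f(x)$ follows by one more split cut.

**Case 3: $Q_f$ meets $V$.** Then $Q_f\in H(\mathcal F)$, and $d=\dim Q_f\ge1$. Take the short map $\psi$ of Lemma 2.1(b) and a disjunction $D\in\mathcal F$ that removes $\psi(Q_f)\subseteq\mathbb R^d$. Let $h_i\ge0$ be short integral facet inequalities describing $\psi(Q_f)$.

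Each term of $D$ is disjoint from $\bigcap_i\{h_i>0\}$. By Helly's theorem, at most $d+1$ of these open halfspaces suffice for each term. So there is a set $I$ of at most $\kappa(k+1)$ indices with $\min_{i\in I}h_i\le0$ on $D$.

For $i\in I$, (5) gives an admissible function $f_i=f+\eta_i\,(h_i\circ\psi)$ such that $Q_{f_i}$ is a facet of $Q_f$. Derive each inequality $w\le f_i(x)$ by induction. Then $w\le f(x)$ is a cut from $\psi^{-1}(D)$.

The recursion has depth at most $k+1$, so all functions remain short. It makes a bounded number of calls to Lemma 6.2 and adds a bounded number of other cuts. □

**Theorem 1.1(a) (restated).** *If $\mathcal G$ has bounded dimension, the members of $\mathcal F$ have a bounded number of terms, and $H(\mathcal G)\subseteq H(\mathcal F)$, then $\mathcal F$ polynomially simulates $\mathcal G$ on rational polytopes.*

*Proof.* Let $c\le0$ be a cut for $P$ from $\varphi^{-1}(D_0)$, where $D_0\in\mathcal G$ lies in $\mathbb R^k$ and $k$ bounds the dimension of $\mathcal G$. Consider the polytope
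$$\{(u,x,y):u=\varphi(x),\ (x,y)\in P\},$$
with only $u$ integer. Its set $V$ is disjoint from $D_0$.

If a face $Q'$ of its polytope $Q$ meets $V$, then $\operatorname{relint}Q'\subseteq V$ by (∗). So $D_0$ removes $Q'$, and $Q'\in H(\mathcal G)\subseteq H(\mathcal F)$. Apply Theorem 1.2 and substitute $u=\varphi(x)$. □

## 7 Cross Cuts Versus Crooked Cross and 2-row Cuts

Let $\mathcal T$ be the family consisting of the splits and the preimages of
$$\{u_1\le0\}\cup\{u_2\le0\}\cup\{u_1+u_2\ge2\}.$$

**Lemma 7.1.** $H(\mathcal L_2)\subseteq H(\mathcal B_2)\cap H(\mathcal T)$.

*Proof.* Let $Q\in H(\mathcal L_2)$. Then some integral image $\varphi(Q)\subseteq\mathbb R^2$ has no integer point in its relative interior. By Theorem 2.6, this image is a primitive segment, a polygon of lattice width one, or a unimodular copy of $\Delta_2$. A split removes it in the first two cases. Both $\mathcal B_2$ and $\mathcal T$ have a member that removes $\Delta_2$. Now apply Lemma 2.1(a). □

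**Theorem 1.4 (restated).** *On rational polytopes, cross cuts, crooked cross cuts and 2-row cuts (with rational multipliers and free integer variables) polynomially simulate one another.*

*Proof.* Cuts of all three kinds are $\mathcal L_2$-cuts, by their definitions and Lemma 2.3(a). So it suffices to show that each kind simulates $\mathcal L_2$.

By Lemma 7.1 and Theorem 1.1(a), both $\mathcal B_2$ and $\mathcal T$ do so. Rational $\mathcal T$-cuts are 2-row cuts by Lemma 2.3(b). Finally, the planar crooked cross disjunction of Section 2.1 removes $\Delta_2$, since an interior point with $u_1\ge1$ has $0<u_2<1$. The proof of Lemma 7.1 therefore applies to crooked cross disjunctions as well. □

## 8 Sequences of Multi-branch Split Closures

In this section we prove Theorem 1.5. The $t$-branch split closure of a convex set $K$ is
$$tBC(K)=\bigcap_{D\in\mathcal B_t}\operatorname{conv}\{(x,y)\in K:x\in D\}.$$

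Fix sequences $a=(a_1,\dots,a_r)$ and $b=(b_1,\dots,b_s)$, and let $M=(1+\max_ja_j)^{\max_ib_i}$. We define polyhedra $P_1,\dots,P_r$ recursively. The polyhedron $P_j$ has *top variables* $x\in\mathbb R^{a_j}$, which are integer, and $w$, which is continuous. For $j\ge2$ it also has $M$ disjoint copies $y^1,\dots,y^M$ of the variables of $P_{j-1}$. Let $w^c$ be the top continuous variable of copy $c$. The constraints are
$$w\le x_i\ \ (1\le i\le a_j),\qquad w\le a_j-\sum_ix_i+\frac1M\sum_{c=1}^Mw^c,\qquad y^1,\dots,y^M\in P_{j-1}.\tag{6}$$
For $j=1$, the copies and their sum are omitted. Adding the inequalities in (6) shows by induction that $w\le1$ on $P_j$.

The variables of $P_j$ form a tree, with a pair $(x_\nu,w_\nu)$ at each node $\nu$. The following points, in which all unspecified variables are zero, belong to $P_j^I$:

- the points with $x$ a vertex of $\Delta_{a_j}$;
- for each node $\nu$ below the top, the points with $w_\nu=-1$ and $x_\nu\in\{0,\pm e_1,\pm e_2,\dots\}$.

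Let $F_j$ be their convex hull. It affinely spans the hyperplane $w=0$. Its projection onto the integer variables contains $\operatorname{int}\Delta_{a_j}\times\{0\}$ in its interior.

Let $K_{j,i}$ be the result of applying the first $i$ rounds of $b$ to $P_j$. Call it *alive* if it has a point with $w>0$. Each $K_{j,0}$ is alive.

A $t$-branch split disjunction contains $\varphi^{-1}(\mathbb Z^t)$ for some integral map $\varphi$. The Height Lemma, with base points among the vertices of $F_j$, thus gives the following test.

(∗∗) Suppose $U\subseteq K_{j,i-1}$ is bounded and $w\ge\varepsilon>0$ on $U$. If every integral map from the integer variables to $\mathbb R^{b_i}$ takes an integer value on $U$, then $K_{j,i}$ is alive.

**Lemma 8.1.** *If $K_{j,i-1}$ is alive and $b_i<a_j$, then $K_{j,i}$ is alive.*

*Proof.* Take $y^*\in K_{j,i-1}$ with $w>0$, and put $U=\lambda y^*+(1-\lambda)F_j$. For small $\lambda>0$, the projection of $U$ onto the integer variables contains the compact set $\Delta^\circ_{a_j}\times\{0\}$. Apply Lemma 2.2 and (∗∗). □

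**Lemma 8.2.** *If $j\ge2$ and $K_{j-1,i-1}$ is alive, then $K_{j,i}$ is alive.*

*Proof.* For $y\in P_{j-1}$, let $\iota_c(y)$ be the point with $x=\mathbf 1$, $y^c=y$, $w=w^c/M$, and all other copies zero. The map $\iota_c$ sends $P_{j-1}$ into $P_j$ and is integral on the integer variables. By substitution in each round, it sends $K_{j-1,i-1}$ into $K_{j,i-1}$.

Let $\xi$ be the vector of integer variables of $P_{j-1}$ whose top part is the barycenter of $\Delta_{a_{j-1}}$ and whose other entries are zero. Then $(a_{j-1}+1)\xi$ is integral. Take $y^*\in K_{j-1,i-1}$ with $w>0$. For small $\lambda>0$ there are $y',y''\in F_{j-1}$ such that both $\lambda y^*+(1-\lambda)y'$ and $(1-\lambda)y''$ project to $\xi$.

For each nonempty $A\subseteq\{1,\dots,M\}$, choose $c\in A$. Let $p_A$ have $x=\mathbf 1$ and $w=0$, with $y'$ in copy $c$, with $y''$ in the other copies of $A$, and with zero elsewhere. Then $p_A\in\operatorname{conv}(P_j^I)$, so
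$$\zeta_A=\lambda\,\iota_c(y^*)+(1-\lambda)p_A\in K_{j,i-1}.$$
This point has $w>0$ and $x=\mathbf 1$. Its integer variables equal $\xi$ in the copies of $A$ and zero in the other copies.

For an integral map $\varphi$ into $\mathbb R^{b_i}$, we therefore have
$$\varphi(\zeta_A)\equiv\sum_{c\in A}g_c\pmod{\mathbb Z^{b_i}},$$
where the vectors $g_c\in\frac1{a_{j-1}+1}\mathbb Z^{b_i}$ do not depend on $A$. By the choice of $M$, two of the $M+1$ partial sums of $g_1,\dots,g_M$ are congruent. So $\varphi(\zeta_A)$ is integral for some nonempty $A$. Apply (∗∗) to the finite set of points $\zeta_A$. □

**Theorem 1.5 (restated).** *If $a$ embeds in $b$, then $BC_b(P)\subseteq BC_a(P)$ for all $P$. Otherwise $BC_b(P_r)\not\subseteq BC_a(P_r)$.*

*Proof.* The first statement holds because $tBC(K)$ is contained in $K$, is monotone in $K$, and shrinks as $t$ grows.

We next show by induction that $w\le0$ holds after the rounds $a_1,\dots,a_j$ are applied to $P_j$. After $j-1$ rounds, every copy has $w^c\le0$. By (6), points with $w>0$ then have $x\in\operatorname{int}\Delta_{a_j}$. So $w\le0$ is an $a_j$-branch split cut by Lemma 2.2.

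Let $m_j$ be the least $i$ such that $(a_1,\dots,a_j)$ embeds in $(b_1,\dots,b_i)$. Put $m_0=0$, and put $m_j=\infty$ if there is no such $i$. We claim that $K_{j,i}$ is alive for all $i\le s$ with $i<m_j$. We use induction on $i$, the case $i=0$ being clear.

If $1\le i\le m_{j-1}$, then $j\ge2$ and $K_{j-1,i-1}$ is alive, so Lemma 8.2 applies. If $m_{j-1}<i<m_j$, then $b_i<a_j$ and $K_{j,i-1}$ is alive, so Lemma 8.1 applies.

If $a$ does not embed in $b$, then $m_r=\infty$. Hence $BC_b(P_r)=K_{r,s}$ has a point with $w>0$, while $BC_a(P_r)$ has none. □
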